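# A short proof of the null limit theorem for high-dimensional heteroscedastic linear hypothesis testing via block sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Cao, Zhang, Xu and He (2024), which says that their random integration statistic and a chi-square type mixture have the same normal or non-normal null limit. Each sample is cut into a few long blocks. The within-block part of the statistic has negligible variance. The between-block part is affine in each block sum, so the one-dimensional central limit theorem lets us replace the block sums by normal vectors. One argument covers both limits. It needs no martingale, spectral truncation, smoothing or Taylor expansion, and no relation between the dimension and the sample size.

## 1 Introduction

When there are more variables than observations, the sample covariance matrix is singular, and tests about means are commonly based on a squared Euclidean norm. To calibrate such a test, one has to show that the squared norm behaves as it would for normal data. The multivariate central limit theorem does not give this, because the dimension may grow arbitrarily fast.

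Consider $k$ independent samples. The $i$th consists of i.i.d. vectors $y_{i1},\ldots,y_{in_i}\in\mathbb R^p$ with mean $\mu_i$ and covariance matrix $\Sigma_i$, and $n=n_1+\cdots+n_k$. The general linear hypothesis testing (GLHT) problem is
$$
H_0:\ \tilde GM=0\qquad\text{vs.}\qquad H_1:\ \tilde GM\neq0, \tag{1.1}
$$
where $M=(\mu_1,\ldots,\mu_k)^T$ and $\tilde G$ is a given $q\times k$ matrix of rank $q<k$. Special cases are the two-sample problem and one-way MANOVA.

For two samples, Bai and Saranadasa (1996) and Chen and Qin (2010) obtained normal limits. Zhang et al. (2020) used a chi-square type mixture as the reference law, and Zhang et al. (2022) carried this approach over to (1.1). Cao et al. (2024) introduced a weight matrix by random integration. Their main result, Theorem 3 of that paper, gives the null limits of the weighted statistic. They prove the non-normal case by spectral truncation and the normal case by reduction to a martingale central limit theorem.

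Another line of work compares a statistic directly with its normal counterpart. Rotar' (1975) and Mossel et al. (2010) did so for multilinear forms, and Xu et al. (2014) for the squared norm of a sample mean. Wang and Xu (2022) treated the Chen–Qin statistic under arbitrary covariance matrices by the replacement method of Lindeberg (1922). Huang et al. (2023, 2024) covered U-statistics and approximately polynomial functions. Recently, Wang (2026) derived a uniform two-sample bound from a general comparison theorem for polynomials. Replacing the observations one at a time is the simplest earlier route to the theorem that we know.

In this paper we replace long blocks instead, which removes the analytic estimates from that route. The ingredients have precedents. The telescoping sum is Lindeberg's. That a multilinear form is affine in each argument is central to Mossel et al. (2010). Splitting a sum into a few independent pieces is a standard device, used for Euclidean balls by Naumov et al. (2026), among others. Closest to our key step, Kim and Ramdas (2024) apply a scalar Berry–Esseen bound conditionally to the inner product of two half-sample means. They thereby study a different statistic, since half of the cross products are discarded. Our observation is that, with a slowly growing number of blocks, the discarded part vanishes and the conditional argument still works. We are not aware of an earlier proof along these lines.

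Section 2 recalls the statistic and states the results. Section 3 compares the argument with earlier ones, and Section 4 concludes. Complete proofs are in the Appendix.

## 2 Test procedure and main results

### 2.1 Test procedure

Let $D=\operatorname{diag}(1/n_1,\ldots,1/n_k)$ and $H=\tilde G^T(\tilde GD\tilde G^T)^{-1}\tilde G$. Stack the $\mu_i$ into a vector $\mu$, and the sample means $\bar y_i$ into $\hat\mu$. The statistic of Cao et al. (2024) and its null version are
$$
T_n=\hat\mu^T(H\otimes W_p)\hat\mu,\qquad T_{n,0}=(\hat\mu-\mu)^T(H\otimes W_p)(\hat\mu-\mu).
$$
They coincide under $H_0$. Here $W_p=E(\delta\delta^T)$, where $\delta$ is the random direction over which one integrates. We use only that $W_p$ is positive semidefinite.

Let $b_1,\ldots,b_k$ be the columns of $B=(\tilde GD\tilde G^T)^{-1/2}\tilde GD^{1/2}$. Since $B^TB=D^{1/2}HD^{1/2}$,
$$
T_{n,0}=\Big\|\sum_{i=1}^k(b_i\otimes W_p^{1/2})\sqrt{n_i}\,(\bar y_i-\mu_i)\Big\|^2. \tag{2.1}
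$$
The vector inside the norm has the $qp\times qp$ covariance matrix
$$
\Omega_n=\sum_{i=1}^k\Omega_{n,i},\qquad \Omega_{n,i}=b_ib_i^T\otimes W_p^{1/2}\Sigma_iW_p^{1/2}. \tag{2.2}
$$
Let $\lambda_{n,1}\ge\lambda_{n,2}\ge\cdots$ be the eigenvalues of $\Omega_n$, continued by zeros, and let $A_1,A_2,\ldots$ be independent $\chi_1^2$ variables. For normal data, $T_{n,0}$ has the law of the mixture
$$
T_{n,0}^*=\sum_r\lambda_{n,r}A_r .
$$
We assume $\Omega_n\ne0$, so that standardization is possible. Put $\sigma_n^2=2\operatorname{tr}(\Omega_n^2)$ and $\varrho_{n,r}=\lambda_{n,r}/\{\operatorname{tr}(\Omega_n^2)\}^{1/2}$, so that $\sum_r\varrho_{n,r}^2=1$. Define
$$
\tilde T=\frac{T_{n,0}-\operatorname{tr}(\Omega_n)}{\sigma_n},\qquad
\tilde T^*=\frac{T_{n,0}^*-\operatorname{tr}(\Omega_n)}{\sigma_n}=\sum_r\varrho_{n,r}\frac{A_r-1}{\sqrt2}. \tag{2.3}
$$

**Remark 2.1.** The displayed definition of $\Omega_n$ in Cao et al. (2024) has $W_p$ where (2.2) has $W_p^{1/2}$. This is a misprint: their own formula $\operatorname{tr}(\Omega_n)=\sum_i\|b_i\|^2\operatorname{tr}(W_p\Sigma_i)$, on which their test is built, corresponds to (2.2). The correction is also necessary. For normal data with $\Sigma_i=I_p$ and $W_p=2I_p$, we have $T_{n,0}\sim2\chi^2_{qp}$, while the printed matrix would center it at $4qp$.

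### 2.2 Main results

Throughout, $k$ and $q$ are fixed. The conditions of Cao et al. (2024) are the following.

- **(C1)** $y_{ij}=\mu_i+\Gamma_iz_{ij}$, where $\Gamma_i$ is $p\times m$ with $\Gamma_i\Gamma_i^T=\Sigma_i$, and the $z_{ij}$ are i.i.d. with mean $0$ and covariance matrix $I_m$.
- **(C2)** Each coordinate of $z_{ij}$ has fourth moment $3+\Delta$, for a constant $\Delta$. A monomial of degree four in the coordinates has mean $0$ if some exponent is $1$, and mean $1$ if two exponents are $2$.
- **(C3)** $n_i/n\to\tau_i\in(0,1)$ for each $i$.
- **(C4)** $\varrho_{n,r}\to\varrho_r$ for each $r$, and $\sum_{r=1}^p\varrho_{n,r}\to\sum_{r=1}^\infty\varrho_r<\infty$.
- **(C5)** For all indices $i_1,\ldots,i_4$,
$$
\operatorname{tr}(W_p\Sigma_{i_1}W_p\Sigma_{i_2}W_p\Sigma_{i_3}W_p\Sigma_{i_4})=o\{\operatorname{tr}(W_p\Sigma_{i_1}W_p\Sigma_{i_2})\operatorname{tr}(W_p\Sigma_{i_3}W_p\Sigma_{i_4})\}.
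$$

Write $n_{\min}=\min_in_i$ and $\kappa=2+\max(\Delta,0)$. Let $d_K(\xi,\eta)=\sup_x|\Pr(\xi\le x)-\Pr(\eta\le x)|$, and let $\Rightarrow$ denote convergence in distribution.

Take an integer $1\le L\le n_{\min}$ and cut each sample into $L$ blocks whose sizes differ by at most one. Number the blocks $l=1,\ldots,kL$. If block $l$ consists of the observations $j\in J$ of sample $i$, then $n_i/(2L)\le|J|\le2n_i/L$. With $F_i=(b_i\otimes W_p^{1/2})\Gamma_i$, set
$$
X_l=n_i^{-1/2}F_i\sum_{j\in J}z_{ij},\qquad C_l=\operatorname{Cov}(X_l)=\frac{|J|}{n_i}\,\Omega_{n,i}. \tag{2.4}
$$
The $X_l$ are independent, $\sum_lC_l=\Omega_n$, and $T_{n,0}=\|\sum_lX_l\|^2$ by (2.1). Expanding the square gives
$$
\tilde T=R+V,\qquad R=\frac1{\sigma_n}\sum_l\{\|X_l\|^2-\operatorname{tr}(C_l)\},\qquad V=\frac1{\sigma_n}\sum_{l\ne l'}X_l^TX_{l'}. \tag{2.5}
$$
Let $Y_l\sim N(0,C_l)$ be independent of one another and of the data. Define $R^*$ and $V^*$ by (2.5) with $Y_l$ in place of $X_l$. Since $\sum_lY_l\sim N(0,\Omega_n)$, the sum $R^*+V^*$ has the law of $\tilde T^*$.

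**Theorem 1.** *Under Conditions C1 and C2,*
$$
\max\{E(R^2),E(R^{*2})\}\le\frac\kappa L,\qquad d_K(V,V^*)\le6k\sqrt{\frac{2(\kappa+1)L^3}{n_{\min}}}. \tag{2.6}
$$

**Remark 2.2.** Neither bound involves the dimension or the covariance matrices. Both tend to zero when $n_{\min}\to\infty$ and $L=\lfloor n_{\min}^{1/4}\rfloor$. It remains only to find the limit of $\tilde T^*$, which is a sum of independent real variables. This yields Theorem 3 of Cao et al. (2024), stated next.

**Theorem 2.** *Let $n,p\to\infty$.*

*(1) Under Conditions C1–C4, $\tilde T\Rightarrow\zeta$ and $\tilde T^*\Rightarrow\zeta$, where $\zeta=\sum_{r=1}^\infty\varrho_r(A_r-1)/\sqrt2$.*

*(2) Under Conditions C1–C3 and C5, $\tilde T\Rightarrow N(0,1)$ and $\tilde T^*\Rightarrow N(0,1)$.*

*In both cases,*
$$
\sup_x|\Pr(T_{n,0}\le x)-\Pr(T_{n,0}^*\le x)|\to0. \tag{2.7}
$$

**Remark 2.3.** The proof uses C3 only through $n_{\min}\to\infty$, and C5 only with four equal indices. Conditions C4 and C5 serve to identify the limit. A few more lines, which are not needed for Theorem 2, remove them from (2.7).

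**Theorem 3.** *Under Conditions C1 and C2, (2.7) holds whenever $n_{\min}\to\infty$, for arbitrary sequences of $p$, $W_p$ and $\Sigma_1,\ldots,\Sigma_k$.*

**Remark 2.4.** For one and two samples, results of this kind with explicit rates are given by Xu et al. (2014) and Wang (2026). We include Theorem 3 to show that the block argument also handles arbitrary covariance matrices.

## 3 Comparison with existing proofs

### 3.1 The proof by cases

Under C4, Cao et al. (2024) estimate fourth moments of principal components, truncate the spectrum and link four approximations of characteristic functions. Under C5 they start afresh, and refer to earlier work for a martingale central limit argument. Such an argument requires convergence of the conditional variance and a Lindeberg-type condition. Theorem 1 replaces both arguments, and its proof involves no eigenvalues.

### 3.2 Replacement of single observations

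A single observation is not close to normal. Replacement proofs such as those of Wang and Xu (2022) and Huang et al. (2023) therefore work by matching moments. They introduce a smooth test function, expand it at each of the $n$ replacements, and cancel the terms of first and second order. They must then show that the remainders have a small sum. This requires moments of order above two for the interaction between one observation and all the others, some of which have already been replaced.

A long block is already close to normal in every direction. Moreover, Kolmogorov distance is unchanged when both variables are shifted and rescaled. The cost of replacing a block is thus bounded *whatever values the other blocks take*. The test function, the expansion and the moment estimates for the interaction all disappear. The only moment calculation left is the variance of a quadratic form, which the earlier proofs also need when the diagonal terms are kept.

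## 4 Concluding remarks

Both null limits of the random integration statistic follow from one variance formula and normal approximation on the real line. The argument uses four moments, and it does not need the coordinates of $z_{ij}$ to be independent. It is not designed to give good rates, because $L$ must be large for one bound in (2.6) and small for the other. Sharper estimates, by longer arguments, can be found in Wang (2026) and, for independent coordinates, in Zhilova (2026).

## Appendix

Besides Slutsky's lemma, we use two textbook facts about real random variables. Below, $Z\sim N(0,1)$.

- *Berry–Esseen inequality* (Feller, 1971, Section XVI.5). If $\xi_1,\ldots,\xi_s$ are independent and centered with $\sum_jE\xi_j^2=1$, then $d_K(\sum_j\xi_j,Z)\le6\sum_jE|\xi_j|^3$.
- *Pólya's lemma* (van der Vaart, 1998, Lemma 2.11). If $\xi_n\Rightarrow\xi$ and $\xi$ has a continuous distribution function, then $d_K(\xi_n,\xi)\to0$.

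**Proof of Theorem 1**

*Within blocks.* Let $w=|J|^{-1/2}\sum_{j\in J}z_{ij}$ for a nonempty index set $J$. By C1 and C2, the joint cumulant of four coordinates of $z_{ij}$ is $\Delta$ if their indices coincide, and $0$ otherwise. Cumulants add over independent summands. Hence, with Kronecker deltas,
$$
E(w_aw_bw_cw_d)=\delta_{ab}\delta_{cd}+\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}+\frac{\Delta}{|J|}\mathbf 1\{a=b=c=d\}.
$$
For any matrix $F$ with $m$ columns, and $Q=F^TF$, it follows that
$$
\operatorname{Var}(\|Fw\|^2)=2\operatorname{tr}(Q^2)+\frac{\Delta}{|J|}\sum_aQ_{aa}^2\le\kappa\operatorname{tr}\{(FF^T)^2\}. \tag{A.1}
$$
In particular, $\operatorname{Var}(\|X_l\|^2)\le\kappa\operatorname{tr}(C_l^2)$. By (2.4), the matrix $(2/L)\Omega_n-C_l$ is positive semidefinite. Independence of the blocks now gives
$$
E(R^2)\le\frac{\kappa}{\sigma_n^2}\sum_l\operatorname{tr}(C_l^2)\le\frac{2\kappa}{L\sigma_n^2}\sum_l\operatorname{tr}(C_l\Omega_n)=\frac\kappa L .
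$$
The same bound holds for $R^*$, since $\operatorname{Var}(\|Y_l\|^2)=2\operatorname{tr}(C_l^2)$.

*Between blocks.* Let $u$ be a unit vector. Taking $|J|=1$ and $F=u^T$ in (A.1) gives $E(u^Tz_{ij})^4\le\kappa+1$. By the Cauchy–Schwarz inequality, $E|u^Tz_{ij}|^3\le\sqrt{\kappa+1}$.

For a fixed vector $v$, either $v^TX_l=v^TY_l=0$ almost surely, or $v^TX_l$ is a positive multiple of $\sum_{j\in J}u^Tz_{ij}$ for some unit vector $u$. This sum has at least $n_{\min}/(2L)$ terms, and $v^TY_l$ is centered normal with the variance of $v^TX_l$. The Berry–Esseen inequality therefore gives
$$
\sup_v d_K(v^TX_l,v^TY_l)\le\eta:=6\sqrt{2(\kappa+1)L/n_{\min}}. \tag{A.2}
$$

Let $V_l$ be the expression $V$ evaluated at $(X_1,\ldots,X_l,Y_{l+1},\ldots,Y_{kL})$, so that $V_0=V^*$ and $V_{kL}=V$. No term of $V$ contains the same block twice. Therefore
$$
V_l=a+v^TX_l,\qquad V_{l-1}=a+v^TY_l,
$$
where the scalar $a$ and the vector $v$ depend only on the other blocks, and so are independent of $(X_l,Y_l)$. Conditioning on $(a,v)$ and applying (A.2) shows that $d_K(V_l,V_{l-1})\le\eta$. Summing over $l$ gives $d_K(V,V^*)\le kL\eta$, which is the second bound in (2.6). ∎

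**Proof of Theorem 2**

Take $L=\lfloor n_{\min}^{1/4}\rfloor$. By C3 and Theorem 1, $R$ and $R^*$ tend to zero in probability, and $d_K(V,V^*)\to0$.

Suppose that $\tilde T^*\Rightarrow\xi$, where $\xi$ has a continuous distribution function. Then $V^*\Rightarrow\xi$ by Slutsky's lemma, hence $V\Rightarrow\xi$, and hence $\tilde T\Rightarrow\xi$. By Pólya's lemma,
$$
d_K(T_{n,0},T^*_{n,0})=d_K(\tilde T,\tilde T^*)\le d_K(\tilde T,\xi)+d_K(\tilde T^*,\xi)\to0,
$$
which is (2.7). So it suffices to find such a $\xi$ in each case.

(1) The $\varrho_{n,r}$ are nonincreasing in $r$ and vanish for $r>qp$. By C4 there is a constant $K$ such that, for all $r$,
$$
r\varrho_{n,r}\le\sum_{s=1}^{qp}\varrho_{n,s}\le q\sum_{s=1}^p\varrho_{n,s}\le K .
$$
Thus $(\varrho_{n,r}-\varrho_r)^2\le K^2/r^2$, and dominated convergence gives
$$
E(\tilde T^*-\zeta)^2=\sum_r(\varrho_{n,r}-\varrho_r)^2\to0 .
$$
Hence $\tilde T^*\Rightarrow\zeta$. Also $E(\zeta^2)=1$, which forces $\varrho_1>0$. So $\zeta$ is the sum of the continuous variable $\varrho_1(A_1-1)/\sqrt2$ and an independent one, and its distribution function is continuous.

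(2) Apply the Berry–Esseen inequality to (2.3). With $c=6E|(A_1-1)/\sqrt2|^3$,
$$
d_K(\tilde T^*,Z)\le c\sum_r\varrho_{n,r}^3\le c\,\varrho_{n,1}. \tag{A.3}
$$
By (2.2), $\operatorname{tr}(\Omega_{n,i}^s)=\|b_i\|^{2s}\operatorname{tr}\{(W_p\Sigma_i)^s\}$. Condition C5 with equal indices therefore provides $\epsilon_n\to0$ such that, for every $i$,
$$
\{\operatorname{tr}(\Omega_{n,i}^4)\}^{1/4}\le\epsilon_n\{\operatorname{tr}(\Omega_{n,i}^2)\}^{1/2}\le\epsilon_n\{\operatorname{tr}(\Omega_n^2)\}^{1/2}.
$$
The left side is at least the operator norm of $\Omega_{n,i}$. Summing over $i$ gives $\varrho_{n,1}\le k\epsilon_n\to0$, so $\tilde T^*\Rightarrow Z$. ∎

**Remark A.1.** The Berry–Esseen inequality is only a convenience, and Lyapunov's central limit theorem would suffice. For fixed $L$, it applies to the standardized $v_n^TX_l$ along any sequence $v_n$ with positive variance. Choose $v_n$ to nearly attain the supremum in (A.2). Pólya's lemma then shows that this supremum tends to zero. Thus $d_K(V,V^*)\to0$ for each fixed $L$, and hence also when $L\to\infty$ slowly enough. Lyapunov's theorem likewise replaces (A.3) in part (2).

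**Proof of Theorem 3**

For $0<h\le1$, let $\omega(h)=\sup_x\Pr(x<\tilde T^*\le x+h)$. Inequality (A.3) holds without any condition on $\Omega_n$, and it gives $\omega(h)\le h+2c\varrho_{n,1}$. On the other hand, the density of $A_1$ is decreasing on $(0,\infty)$, so conditioning on $A_2,A_3,\ldots$ gives
$$
\omega(h)\le\Pr(A_1\le\sqrt2\,h/\varrho_{n,1})\le(h/\varrho_{n,1})^{1/2}.
$$
Use the first bound if $\varrho_{n,1}\le h^{1/3}$ and the second otherwise. In either case, $\omega(h)\le(1+2c)h^{1/3}$.

For $0<\epsilon\le1/2$, Theorem 1 and Chebyshev's inequality give
$$
\Pr(\tilde T\le x)\le\Pr(\tilde T^*\le x+2\epsilon)+d_K(V,V^*)+\frac{2\kappa}{L\epsilon^2},
$$
and the same inequality holds with $\tilde T$ and $\tilde T^*$ interchanged. Therefore
$$
d_K(\tilde T,\tilde T^*)\le(1+2c)(2\epsilon)^{1/3}+d_K(V,V^*)+\frac{2\kappa}{L\epsilon^2}.
$$
Take $L=\lfloor n_{\min}^{1/4}\rfloor$, let $n_{\min}\to\infty$, and then let $\epsilon\to0$. ∎

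## References

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statistica Sinica* 6, 311–329.

Cao, M., Zhang, H., Xu, K. and He, D. (2024). Linear hypothesis testing in high-dimensional heteroscedastics via random integration. arXiv:2409.12066.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics* 38, 808–835.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Huang, K. H., Austern, M. and Orbanz, P. (2024). Gaussian universality for approximately polynomial functions of high-dimensional data. arXiv:2403.10711.

Huang, K. H., Liu, X., Duncan, A. B. and Gandy, A. (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. *Conference on Learning Theory*. arXiv:2302.05686.

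Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli* 30. arXiv:2011.05068.

Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift* 15, 211–225.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics* 171, 295–341.

Naumov, A., Samsonov, S., Spokoiny, V. and Ulyanov, V. (2026). Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.

Rotar', V. I. (1975). Limit theorems for polylinear forms and quasi-polynomial functions. *Teoriya Veroyatnostei i ee Primeneniya* 20, 527–545.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, P. (2026). Two-sample Behrens–Fisher problems for high-dimensional data: noncentral normal-reference inference. arXiv:2611.14598.

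Wang, R. and Xu, W. (2022). An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. *Biometrika* 109. arXiv:2108.01860.

Xu, M., Zhang, D. and Wu, W. B. (2014). $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244.

Zhang, J.-T., Guo, J., Zhou, B. and Cheng, M.-Y. (2020). A simple two-sample test in high dimensions based on $L^2$-norm. *Journal of the American Statistical Association* 115, 1011–1027.

Zhang, J.-T., Zhou, B. and Guo, J. (2022). Linear hypothesis testing in high-dimensional heteroscedastic one-way MANOVA: a normal reference $L^2$-norm based test. *Journal of Multivariate Analysis* 187, 104816.

Zhilova, M. (2026). Sharp Berry–Esseen inequalities over ellipsoids. arXiv:2612.00195.
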